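\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cU}{\mathcal U}
\newcommand{\cI}{\mathcal I}
\newcommand{\Loss}{\hat{\mathcal L}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\avg}{avg}

\title{Smooth Scorers and Pairwise Ranking for Implicit Feedback:\\
Two Sigmoid Units Can Hold Any Fixed-Size\\ ReLU Recommender Near Chance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
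In this paper, we ask whether the scoring network of a recommender system still matters when the embeddings of users and items can be chosen freely. We consider a network that multiplies two $28$-dimensional embeddings element-wise and passes the result to two sigmoid units. We prove that, for every size bound and every $\varepsilon>0$, there is a finite set of implicit feedback that this network ranks perfectly, while every dot-product model and every ReLU network within the size bound has pairwise ranking loss at least $1/2-\varepsilon$, whatever its weights and embeddings. The lower bound covers all semialgebraic preference functions of bounded complexity, transitive or not. The sigmoid can be replaced by tanh, softplus, ELU, SiLU or GELU. Conversely, on feedback that is fitted by a ReLU network of fixed size, a dot product of fixed dimension always beats chance by a fixed amount. The proof constructs a distribution of users and items on which every low-rank model, however irregular, is governed by polynomials of bounded degree in the inputs of the hidden units. These are worst-case results: the hard data depend on the size bound and on $\varepsilon$, and we give no bound on their size or margin.
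\end{abstract}

\section{Introduction}

A recommender system trained on implicit feedback sees, for each user, some items that were chosen and some that were not. It learns a vector for every user and every item, together with a function that turns two such vectors into a score. The classical function is the dot product \cite{bpr}. Neural collaborative filtering \cite{ncf} and the \texttt{RecNet} model of Sidana et al.\ \cite{sidana} use a small network instead. \texttt{RecNet} feeds the element-wise product of the two vectors to a dense layer, and is trained with one ranking loss for the dense layer and another for the dot product. Neither loss wins in all the experiments of \cite{sidana}, and later comparisons have favored the dot product \cite{revisited}.

The underlying question is what the scorer adds once the representation is learned. Approximation theory does not answer it, because users and items are only indexes. A competing model need not approximate the scorer on the same inputs. It may place every user and every item wherever it likes. Such relabeling can remove a non-linearity entirely: $e^{a+v}>a'+v'$ is the sign of a dot product between $(e^a,-a',-1)$ and $(e^v,1,v')$. One might therefore expect a large enough ReLU network, with suitable embeddings, to replace any given scorer on all data sets.

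We show that this fails for the smallest sigmoid network that does not rank like a dot product. Our contribution has two parts:
\begin{enumerate}
\item a separation between zero loss and loss $1/2-\varepsilon$, on worst-case data, between one fixed \texttt{RecNet} architecture and all semialgebraic models of any prescribed complexity, with a converse showing that no semialgebraic scorer gives such a separation;
\item a method for proving lower bounds against arbitrary embeddings, which turns a low-rank model into polynomials in the pre-activations of the network that generated the data.
\end{enumerate}

Section~\ref{sec:model} sets up the framework and states the results. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:conclusion} lists open questions. The main proofs are in the Appendix.

\section{User preference and free embeddings}\label{sec:model}

A data set $S$ consists of finite sets $\cU$ of users and $\cI$ of items and, for each $u\in\cU$, two disjoint non-empty sets $\cI_u^+,\cI_u^-\subset\cI$. User $u$ prefers the items of $\cI_u^+$ to those of $\cI_u^-$, and gives no feedback on the others. We write $\avg$ for a uniform average.

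\subsection{Learning objective}

A \emph{preference function} is a map $f:\cI\times\cU\times\cI\to\R$ with $f(i,u,i')=-f(i',u,i)$. Its ranking loss is
\[
\Loss(f,S)=\avg_{u\in\cU}\ \avg_{i\in\cI_u^+}\ \avg_{i'\in\cI_u^-}\ \frac{1-\sgn f(i,u,i')}{2}.
\]
This is the empirical loss of \cite{sidana}, except that a tie costs $1/2$. A random ordering has expected loss $1/2$.

A \texttt{RecNet} with embeddings $\mathbf U_u,\mathbf V_i\in\R^k$ uses
\[
f(i,u,i')=g(\mathbf U_u\odot\mathbf V_i)-g(\mathbf U_u\odot\mathbf V_{i'}),
\]
where $\odot$ is the element-wise product. We take a first layer of $r$ units and $k=rd$. Unit $j$ receives the sum $s_j$ of the $j$th block of $d$ coordinates, and $g=G(s_1,\dots,s_r)$ for a function $G$ that describes the rest of the network. We call this the \texttt{RecNet} \emph{with head} $G$. Its competitors are the following.

\begin{definition}[Semialgebraic model]\label{def:semi}
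A preference function has \emph{complexity at most $m$} if there are vectors $a_u,v_i\in\R^m$ and a set $\Sigma\subset\R^{3m}$ such that
\[
f(i,u,i')>0\iff(a_u,v_i,v_{i'})\in\Sigma,
\]
where $\Sigma$ is a Boolean combination of at most $m$ sets $\{P>0\}$, each $P$ being a real polynomial of degree at most $m$.
\end{definition}

The vectors and the coefficients are unrestricted and may depend on all of $S$. The definition covers dot products, Euclidean distances, polynomial kernels, maxima of dot products, and ReLU networks applied to the concatenation or the element-wise product of embeddings. In each case $m$ depends only on the architecture, including the embedding dimension.

\subsection{Separation between scorers}

\begin{definition}\label{def:trans}
A continuous function $G:\R^r\to\R$, $r\ge2$, has a \emph{transcendental boundary} if there are $c\in\R$, $t_0>0$, a closed cube $Q\subset\R^{r-1}$ of positive volume and a continuous $\beta:Q\to\R$ such that:
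\begin{itemize}
\item[(i)] the function $t\,(G(x,\beta(x)+t)-c)$ has a constant non-zero sign for $x\in Q$ and $0<|t|<t_0$;
\item[(ii)] for each non-zero polynomial $P$, the set $\{x\in Q:P(x,\beta(x))=0\}$ has measure zero.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
Let $G:\R^r\to\R$ have a transcendental boundary, and let $k=r(4r+6)$. For every $m\ge1$ and $\varepsilon>0$ there is a finite data set $S$ such that
\begin{itemize}
\item[(a)] the \texttt{RecNet} with head $G$ has loss $0$ on $S$, for some embeddings in $\R^k$;
\item[(b)] $\Loss(f,S)\ge\frac12-\varepsilon$ for every preference function $f$ of complexity at most $m$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:two}
Let $\sigma:\R\to\R$ be continuous, and real-analytic and non-constant on a half-line $(-\infty,s_0)$. Suppose that, as $s\to-\infty$, it converges to a finite limit faster than every power of $1/|s|$. Then Theorem~\ref{thm:main} holds for $G=\sigma(s_1)+\sigma(s_2)$ with $k=28$. This includes the sigmoid, tanh, softplus, ELU, SiLU and GELU.
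\end{corollary}

\begin{proof}
Choose $b<s_0$ with $\sigma'(b)\ne0$ and put $c=\sigma(b)+\sigma(-\infty)$. Let $\sigma^{-1}$ be the local analytic inverse at $b$. For all sufficiently negative $x$, define $\beta(x)=\sigma^{-1}(c-\sigma(x))$. Condition (i) holds on any compact interval $Q$ of such $x$. The analytic function $\beta-b$ is not identically zero, and it tends to $0$ faster than every power.

Suppose that $P\ne0$ violates (ii). Then $P(x,\beta(x))$ vanishes identically. Write $P=(s_2-b)^jP_1$ with $P_1(\cdot,b)\not\equiv0$. By analyticity $P_1(x,\beta(x))\equiv0$, and so $P_1(x,b)\to0$ as $x\to-\infty$. A non-zero polynomial cannot do this.
\end{proof}

The next statement shows that no semialgebraic scorer can play the role of $G$.

\begin{proposition}\label{prop:converse}
If a preference function of complexity at most $m$ has loss at most $\frac12-\gamma$ on $S$, then a dot-product model of dimension $\binom{2m}{m}^{2m}$ has loss at most $\frac12-2^{-m-1}\gamma$ on $S$.
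\end{proposition}

Theorem~\ref{thm:main} and Proposition~\ref{prop:converse} are proved in the Appendix. We note the following.
\begin{itemize}
\item The network of Corollary~\ref{cor:two} does not grow with $m$ or $1/\varepsilon$. For the sigmoid, two units are the minimum, since one monotone unit ranks like a dot product.
\item The lower bound concerns the best training loss. It does not depend on the optimizer, the surrogate loss or the regularization.
\item Consider the binary matrices $\one[\sigma(M_1)+\sigma(M_2)>c]$, where $M_1,M_2$ have rank at most $14$ and $\sigma,c$ are as above. No relabeling of their rows and columns makes them all semialgebraic of bounded complexity.
\item The data depend on $m$, and the rated items lie very close to each user's decision boundary. A ReLU network whose size grows with the data can fit them. We make no claim about benchmark data.
\end{itemize}

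\subsection{A hard distribution of users and items}\label{sec:dist}

Let $d=4r+6$. An item is a vector $X\in\R^d$ and a user is a tuple $A=(A_1,\dots,A_r)\in(\R^d)^r$. We write $A\cdot X=(\langle A_j,X\rangle)_{j\le r}$. Fix an orthogonal decomposition
\[
\R^d=E_I\oplus E_U\oplus E,\qquad \dim E_I=3,\quad\dim E_U=3r,\quad\dim E=r+3,
\]
and an orthonormal basis $e_1,\dots,e_r,b_0,b_1,b_2$ of $E$. Let $\delta>0$ be small, and let $O$ be a Haar-distributed orthogonal map of $\R^d$.

An \emph{item drawn at position} $p\in E$ and a \emph{user drawn at position} $\ell\in E^r$ are
\[
X=O(\xi+\delta p),\qquad A=\big(O(\omega_j+\delta\ell_j)\big)_{j\le r},
\]
where $\xi$ and the $\omega_j$ are standard Gaussian vectors of $E_I$ and $E_U$, respectively. All draws share the same $O$. Their Gaussian vectors are independent of each other and of $O$, unless we specify a coupling. We always have $A\cdot X=\delta^2\,\ell\cdot p$, and we call $\ell\cdot p\in\R^r$ the \emph{level}.

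For $z\in\Z^r$, for $t\in\Z$, and for a quadratic map $a(t)=a_0+a_1t+a_2t^2$ with $a_0,a_1,a_2\in\Z^r$, define
\[
p^z=\sum_jz_je_j,\qquad p_t=b_0+tb_1+t^2b_2,\qquad
\ell_a=(e_j+a_{0j}b_0+a_{1j}b_1+a_{2j}b_2)_{j\le r}.
\]
We identify $z$ with the constant map $a\equiv z$. The levels are
\begin{equation}\label{eq:levels}
\ell_a\cdot p_t=a(t),\qquad \ell_a\cdot p^z=z.
\end{equation}

A \emph{kernel of rank $D$} is a nowhere-zero function $M(A,X)=\langle\psi(A),\phi(X)\rangle$, where $\psi,\phi$ are Borel maps into $\R^D$ with finite ranges. We assume nothing about continuity or the size of the values. Put
\[
\pi_M(z)=\EE\sgn M(A,X),\qquad A\text{ drawn at }\ell_0,\quad X\text{ drawn at }p^z.
\]

\begin{theorem}\label{thm:kernel}
Let $G$ have a transcendental boundary, with $c$ as in Definition~\ref{def:trans}. For all $D\ge2$ and $\varepsilon>0$ there are an integer $L\ge1$, finite non-empty sets $Z^+,Z^-\subset\Z^r$ and $\delta>0$ such that $G(z/L)>c$ on $Z^+$, $G(z/L)<c$ on $Z^-$, and every kernel $M$ of rank $D$ satisfies
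\[
\Big|\avg_{z\in Z^+}\pi_M(z)-\avg_{z\in Z^-}\pi_M(z)\Big|\le\varepsilon .
\]
\end{theorem}

The proof has three steps. First, the rotation hides all information about the positions of a few draws except their levels (Appendix~\ref{app:sym}). Second, we use this to select one user and one item per position so that the sign of $M$ depends only on the level, and $|M|$ is almost of rank one on each level (Appendix~\ref{app:select}). Third, the rank bound forces such a sign pattern to come from polynomials of degree less than $D$ on most residue classes. These polynomials cannot follow a transcendental boundary (Appendix~\ref{app:poly}). The positions $p_t$, and $\ell_a$ for $a\ne0$, are used only in the analysis.

\section{Related work}\label{sec:related}

\subsection{Limits of dot-product embeddings}

The least dimension in which a dot product fits binary feedback is, up to one, the sign-rank of the feedback matrix. Its study for learning goes back to \cite{bes,forster}, and average-case variants are studied in \cite{kms}. Counting shows that bounded VC dimension does not imply bounded sign-rank \cite{bes,amy}, but it does not produce feedback generated by a fixed network. Recent lower bounds for retrieval \cite{weller,multi} are also against single dot products.

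The closest line of work concerns intersections of two halfspaces, which two ReLU units can express. Minsky and Papert \cite{mp} proved a lower bound by reducing a classifier to a polynomial in two pre-activations. We follow this plan, although their averaging argument is not available for arbitrary embeddings. Bun, Mande and Thaler \cite{bmt} and Bun and Juvekar \cite{bj} showed that intersection can greatly increase sign-rank, for halfspaces of growing dimension. Hatami et al.\ \cite{hhptz} asked whether semialgebraic matrices of bounded complexity have bounded sign-rank; see also \cite{approx}.

Theorem~\ref{thm:main} concerns the next class up. All the semialgebraic matrices in that question are among our \emph{competitors}, and we exclude even a small advantage over chance. By Proposition~\ref{prop:converse}, no fixed Boolean rule over halfspaces of fixed dimension can give such a bound, even against dot products. We know of no earlier bound of this kind for a fixed network with a standard activation.

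\subsection{Activation functions and tools}

Maass, Schnitger and Sontag \cite{mss} separated constant-size sigmoid circuits from threshold circuits of depth two. ReLU networks of growing size approximate smooth functions well \cite{yarotsky}. In both settings the competing networks receive the same inputs, whereas here each chooses its own.

Point--line configurations are hard instances for randomized communication \cite{ghrs}; our positions form a similar configuration with parabolas. We use three further known ideas: the packing bound for VC classes \cite{dudley}, the clustering of rows with similar behavior \cite{ls}, and the elimination method for linear functional equations \cite{szek}.

\section{Conclusion}\label{sec:conclusion}

We showed that learning the representation does not make the choice of scorer irrelevant. In the worst case, no semialgebraic recommender of fixed size keeps any fixed advantage over chance on feedback that two sigmoid units rank perfectly.

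Several questions remain. Our use of compactness gives no explicit size for the hard data, so the rate at which a ReLU competitor must grow is open. We did not try to minimize the dimension $28$. It would also be interesting to know whether smooth activations can replace one another, for instance whether a fixed sigmoid network can fit all the feedback generated by two GELU units.

\appendix

\section{From semialgebraic models to low rank}

For a matrix $Y$ indexed by $\cU\times\cI$, let
\[
\adv(Y)=\avg_u\Big(\avg_{i\in\cI_u^+}Y(u,i)-\avg_{i\in\cI_u^-}Y(u,i)\Big).
\]
Let $\adv_D(S)$ be the maximum of $\adv(\sgn M)$ over nowhere-zero matrices $M$ of rank at most $D$. Replacing $M$ by $-M$ shows that it also bounds the absolute value.

\begin{lemma}\label{lem:reduce}
If $f$ has complexity at most $m$ and $D=\binom{2m}{m}^{2m}$, then $1-2\Loss(f,S)\le2^m\adv_D(S)$.
\end{lemma}

\begin{proof}
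By antisymmetry, $\sgn f(i,u,i')$ averages to zero over $i,i'\in\cI_u^-$. So if $i_u$ is uniform in $\cI_u^-$ and $Y(u,i)=\sgn f(i,u,i_u)$, then $\EE\adv(Y)=1-2\Loss(f,S)$. Fix the $i_u$ so that $\adv(Y)$ is at least this value.

The entry $Y(u,i)$ is a function of the truth values of $2m$ inequalities, of the forms $P(a_u,v_i,v_{i_u})>0$ and $P(a_u,v_{i_u},v_i)>0$. Subtracting a small constant from each $P$ preserves these truth values on the data and makes all the values non-zero. Each left side is a polynomial of degree at most $m$ in $v_i$, with coefficients that depend on $u$. It therefore defines a matrix of rank at most $\binom{2m}{m}$.

Expand $Y$ as a multilinear polynomial in the $2m$ signs. By Parseval and Cauchy--Schwarz, the absolute values of its coefficients sum to at most $2^m$. Each monomial is the sign of an element-wise product of these matrices, which has rank at most $D$.
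\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Lemma~\ref{lem:reduce} gives $M$ of rank at most $D$ with $\adv(\sgn M)\ge2^{1-m}\gamma$. Multiply column $i$ by $C^{\tau(i)}$, where $\tau$ is a uniformly random numbering of the items and $C$ is large. Rank by the resulting entries. For each user, two items with different signs are ordered by sign, and two items with the same sign are ordered each way with probability $1/2$. The expected loss is $\frac12-\frac14\adv(\sgn M)$.
\end{proof}

\section{Symmetry and coupling}\label{app:sym}

Fix $D\ge2$, and let $M$ be a kernel of rank $D$. The symbol $o(1)$ denotes a quantity that tends to $0$ as $\delta\to0$, \emph{uniformly in $M$}, with the positions and all other parameters fixed.

For a subspace $F\subset E$, let $O_F$ be the restriction of $O$ to $E_U\oplus F$. A user drawn at a position in $F^r$ is a function of $O_F$ and of that user's Gaussian vectors. If $F$ is spanned by the components of some user positions, then two item positions have the same projection on $F$ exactly when they have the same level against each of those user positions.

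We state Lemmas~\ref{lem:sym} and~\ref{lem:couple} for items. They also hold with users and items exchanged, with the same proofs. In that case $O_F$ is the restriction to $E_I\oplus F$, and each item vector is replaced by the $r$ vectors of a user. This is why $\dim E_U=3r$.

\begin{lemma}\label{lem:sym}
Let $p,p'\in E$ have the same projection $\bar p$ on $F$. Draw $X,X'$ at $p,p'$, and draw $X''$ at any position. Let $W$ be a random vector independent of $O$ and of the Gaussian vectors of these items.
\begin{itemize}
\item[(a)] Take up to three drawn items, and change their positions without changing their projections on $F$. Their joint law with $O_F$ changes by $o(1)$ in total variation.
\item[(b)] Uniformly over measurable $h$ with values in $[0,1]$,
\[
\EE\,\Big|\EE\big[h(O_F,W,X'',X)-h(O_F,W,X'',X')\ \big|\ O,W,X''\big]\Big|=o(1).
\]
\item[(c)] Given $O_F$, let $\mu$ be the law of $\delta O\bar p$ plus a standard Gaussian vector of $H=(O(E_U\oplus F))^\perp$. Let $Y,Y'$ be independent samples of $\mu$. There is a non-decreasing function $\vartheta$, depending only on the dimensions, with $\vartheta(s)\to0$ as $s\to0$, such that uniformly over measurable sets $\mathcal E$,
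\[
\PP\big((O_F,W,X,X')\in\mathcal E\big)\le\vartheta\Big(\PP\big((O_F,W,Y,Y')\in\mathcal E\big)\Big)+o(1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Condition on $O_F$. The components of the items in $O(F)$ do not change. Their other components are $O(\xi_j+\delta q_j)\in H$, where $q_j$ is the part of the $j$th position orthogonal to $F$. The joint law of these vectors is invariant under the orthogonal group of $H$. It is thus obtained by a fixed Markov kernel from the law of their Gram matrix
\[
\big(\langle\xi_j,\xi_{j'}\rangle+\delta^2\langle q_j,q_{j'}\rangle\big)_{j,j'}.
\]
There are at most $\dim E_I$ vectors, so the Wishart matrix $(\langle\xi_j,\xi_{j'}\rangle)$ has a density on the space of symmetric matrices. The claim follows from the continuity of translations in $L^1$.

(b) The second moment of the conditional expectation is a sum of four terms, with signs $+,-,-,+$. Each has the form
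\[
\EE\big[h(O_F,W,X'',X_1)\,h(O_F,W,X'',X_2)\big],
\]
where each of $X_1,X_2$ is drawn at $p$ or $p'$. By (a), the four terms agree up to $o(1)$.

(c) By (a) we may take $p=p'=\bar p$. After subtracting $\delta O\bar p$, both pairs have orthogonally invariant laws on $H^2$. Their Gram matrices have Wishart densities that are positive on the positive definite cone and do not depend on $\delta$. So the first law has a fixed integrable density with respect to the second. Take for $\vartheta$ its modulus of absolute continuity.
\end{proof}

The next lemma selects items at different positions that look alike to a given family of users.

\begin{lemma}\label{lem:couple}
Let $\mathcal P\subset E$ be a finite set of positions with the same projection on $F$. Let $\mathcal R\subset F^r$ be finite and non-empty, and let $\eta>0$. For each $M$ and $\delta$ there is a joint law of $(X_p)_{p\in\mathcal P}$ given $O$ with the following properties, for all $p\ne p'$ in $\mathcal P$.
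\begin{itemize}
\item[(a)] Given $O$, the item $X_p$ has the law of an item drawn at $p$.
\item[(b)] If a $[0,1]$-valued function of $(O,X,X')$ has expectation $o(1)$ for ordinary draws at $p,p'$, then it has expectation $o(1)$ at $(O,X_p,X_{p'})$.
\item[(c)] Let $A,A'$ be drawn at positions in $\mathcal R$, independently given $O$. Let $T$ be a real random variable such that $(A,A',T)$ is independent of $(X_p)_{p\in\mathcal P}$ given $O$. Put $\rho(X)=|M(A,X)/M(A',X)|$. With probability at least $1-\eta-o(1)$,
\[
\sgn M(A,X_p)=\sgn M(A,X_{p'})\quad\text{and}\quad\one[\rho(X_p)>T]=\one[\rho(X_{p'})>T].
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mu$ and $\vartheta$ be as in Lemma~\ref{lem:sym}(c). Choose $\theta>0$ with $2\sqrt{\vartheta(8\theta)}\le\eta/2$. Then choose $\zeta>0$ with $|\mathcal R|^2\zeta(1+1/\theta)\le\eta/2$.

\emph{Clustering.} Given $O_F$, form a random test as follows. Draw $A,A'$ at two independent uniform positions of $\mathcal R$, and draw $Y\sim\mu$. The outcome of the test on $v\in\R^D$ is the triple of signs, in $\{-1,0,1\}$, of
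\[
\langle\psi(A),v\rangle,\qquad\langle\psi(A)-\rho(Y)\psi(A'),v\rangle,\qquad\langle\psi(A)+\rho(Y)\psi(A'),v\rangle .
\]
For $v=\phi(X)$, the outcome determines $\sgn M(A,X)$ and $\sgn(\rho(X)-\rho(Y))$. Define the distance between two vectors as the probability that their outcomes differ.

If $n\ge2$ vectors have pairwise distances above $\zeta/2$, a union bound shows that some $q=\lceil4\ln n/\zeta\rceil$ tests distinguish them all. Since $3q$ linear forms on $\R^D$ have at most $(6q+1)^D$ sign patterns, $n$ is at most a constant $C=C(D,\zeta)$. A maximal separated set therefore gives a partition of the item space into at most $C$ classes of diameter at most $\zeta$. We choose it greedily from the finite range of $\phi$, so it is a measurable function of $O_F$.

\emph{The coupling.} Let $w_p(\alpha)$ be the probability, given $O$, that an item drawn at $p$ lies in class $\alpha$. Put $w(\alpha)=\min_pw_p(\alpha)$. Lemma~\ref{lem:sym}(b) gives $\EE\sum_\alpha w(\alpha)=1-o(1)$. With probability $w(\alpha)$, draw all the $X_p$ independently, conditioned on lying in $\alpha$. With the remaining probability, draw them from the residual laws. This gives (a).

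For (b), fix $s>0$. The classes with $w(\alpha)<s$ have total weight at most $Cs$. On the other classes, the non-residual part of the coupling has density $w(\alpha)/(w_p(\alpha)w_{p'}(\alpha))\le1/s$ with respect to ordinary draws. The expectation in (b) is thus at most $Cs+o(1)$, for every $s$.

\emph{Proof of (c).} Given $(O_F,A,A')$, define the non-decreasing function
\[
\Gamma(x)=\mu(\rho<x)+\tfrac12\mu(\rho=x).
\]
Up to probability $o(1)$, the items $X_p,X_{p'}$ lie in one class. By the bound on its diameter, the signs in (c) then differ with probability at most $|\mathcal R|^2\zeta$. The same bound holds for the mean of $|\Gamma(\rho(X_p))-\Gamma(\rho(X_{p'}))|$. So this difference exceeds $\theta$ with probability at most $|\mathcal R|^2\zeta/\theta$.

Let $v$ be the probability, given $(O,A,A',T)$, that this difference is at most $\theta$ and $\rho(X_p)\le T<\rho(X_{p'})$. On this event both values of $\Gamma$ are within $\theta$ of $\Gamma(T)$. By (a), fresh ordinary draws $X,X'$ at $p,p'$ therefore satisfy
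\begin{equation}\label{eq:close}
\rho(X)\ne\rho(X'),\qquad|\Gamma(\rho(X))-\Gamma(\rho(X'))|\le2\theta
\end{equation}
with conditional probability at least $v^2$.

For $x<x'$ we have $\Gamma(x')-\Gamma(x)\ge\frac12\mu(x<\rho\le x')$. Hence two independent samples of $\mu$ satisfy \eqref{eq:close} with probability at most $8\theta$. The event \eqref{eq:close} does not involve $T$, so Lemma~\ref{lem:sym}(c) gives $\EE v^2\le\vartheta(8\theta)+o(1)$. The same holds with $p$ and $p'$ exchanged. Adding the bounds proves (c).
\end{proof}

\section{Selecting a rigid submatrix}\label{app:select}

Put $K=(D+1)!$. Call $(A,X,A^*,X^*)$ \emph{balanced} if
\[
\frac1K\le\left|\frac{M(A,X)\,M(A^*,X^*)}{M(A,X^*)\,M(A^*,X)}\right|\le K .
\]
We call the middle quantity the cross-ratio.

\begin{lemma}\label{lem:balanced}
For each $\eta>0$ there is $\kappa=\kappa(D,\eta)>0$ with the following property. Let $A,A^*,X,X^*$ be independent, where $A,A^*$ have any common law and $X,X^*$ have any common law. With probability at least $1-\eta$ over $(A,X)$, the conditional probability of being balanced is at least $\kappa$.
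\end{lemma}

\begin{proof}
We first show that, for $n_1$ large in terms of $D$, every nowhere-zero $n_1\times n_1$ matrix of rank at most $D$ has a balanced $2\times2$ submatrix. Suppose not. Color each $2\times2$ submatrix, with rows and columns in increasing order, according to whether its cross-ratio is above $K$ or below $1/K$. By the product Ramsey theorem \cite{grs}, some $(D+1)\times(D+1)$ submatrix has only one color. After reversing its columns if necessary, all its cross-ratios exceed $K$. Undoing an inversion of a permutation then multiplies the absolute value of the corresponding term of the determinant by more than $K$. So the diagonal term exceeds all the others together, which contradicts the rank bound.

By the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{kst}, there is $n$ such that every set of at least $\eta n^2/2$ entries of an $n\times n$ array contains an $n_1\times n_1$ subarray. So in a nowhere-zero $n\times n$ matrix of rank at most $D$, fewer than $\eta n^2/2$ entries belong to no balanced $2\times2$ submatrix. Take $\kappa=1/(2n^2)$, and sample $n$ users and $n$ items. If the conclusion failed, a union bound would show that each entry belongs to no balanced submatrix with probability more than $\eta/2$. This is a contradiction.
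\end{proof}

Let $B_R=\{-R,\dots,R\}^r$. Let $\mathcal A_R$ be the finite set of integer quadratic maps $a$ with $a(0),\dots,a(D)\in B_R$.

\begin{definition}\label{def:rigid}
A pattern $y:B_R\to\{-1,1\}$ is \emph{$R$-rigid} if there are a matrix $\mathsf M$ of rank at most $D$, rank-one matrices $\mathsf N^z$ with positive entries, all indexed by $\mathcal A_R\times\{0,\dots,D\}$, and numbers $c_z\in[1/K,K]$, for $z\in B_R$, such that:
\begin{itemize}
\item[(R1)] $|\mathsf M(a,t)/\mathsf N^z(a,t)-y(z)c_z|\le1/R$ whenever $a(t)=z$;
\item[(R2)] for all $z,z'$, the element-wise quotient $\mathsf N^z/(\mathsf N^z+\mathsf N^{z'})$ has all its entries in an interval of length $1/R$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:select}
Fix an integer $R\ge2$ and $\eta>0$. For each $M$ and $\delta$ there is a random pattern $y:B_R\to\{-1,1\}$ that is $R$-rigid with probability at least $1-\eta-o(1)$, and satisfies $\EE y(z)=\pi_M(z)+o(1)$ for all $z\in B_R$.
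\end{proposition}

\begin{proof}
We will choose an integer $n$, and then $\eta'>0$, independently of $M$ and $\delta$. Given $O$, take the following three families independently.
\begin{itemize}
\item Items $X_0,\dots,X_D$ at $p_0,\dots,p_D$, coupled by Lemma~\ref{lem:couple} with $F=\spn(b_0,e_1,\dots,e_r)$, $\mathcal R=\{\ell_z:z\in B_R\}$ and accuracy $\eta'$.
\item Users $A_a$ at $\ell_a$, for $a\in\mathcal A_R$, coupled by the version of Lemma~\ref{lem:couple} for users, with $F=\spn(e_1,\dots,e_r)$, $\mathcal R=\{p^z:z\in B_R\}$ and accuracy $\eta'$.
\item Independent \emph{reference} draws $A^{z,j}$ at $\ell_z$ and $X^{z,j}$ at $p^z$, for $z\in B_R$ and $j\le n$.
\end{itemize}
The lemma applies, since every $p_t$ projects to $b_0$ in the first case, and every $\ell_a$ projects to $(e_1,\dots,e_r)$ in the second. Define
\[
\mathsf M(a,t)=M(A_a,X_t),\qquad
\mathsf N^{z,j}(a,t)=\left|\frac{M(A_a,X^{z,j})\,M(A^{z,j},X_t)}{M(A^{z,j},X^{z,j})}\right|,\qquad
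y(z)=\sgn\mathsf M(z,0).
\]
The matrix $\mathsf M$ has rank at most $D$, and each $\mathsf N^{z,j}$ has rank one.

The pair $(A_z,X_0)$ is distributed as ordinary draws at $(\ell_z,p_0)$. By \eqref{eq:levels} and Lemma~\ref{lem:sym}(a), we may replace $p_0$ by $p^z$, and then $\ell_z$ by $\ell_0$, at a cost $o(1)$. Hence $\EE y(z)=\pi_M(z)+o(1)$.

\emph{Step 1: balanced references.} Let $w$ be the probability, given $(O,A_z,X_0)$, that the quadruple $(A_z,X_0,A^{z,1},X^{z,1})$ is balanced. Let $w'$ be the same probability when $X^{z,1}$ is drawn at $p_0$ instead. Lemma~\ref{lem:sym}(b), with $F$ spanned by the components of $\ell_z$, gives $\EE|w-w'|=o(1)$. Lemma~\ref{lem:balanced}, applied conditionally on $O$, gives $\kappa>0$ with $\PP(w'<\kappa)\le\eta/(4|B_R|)$. Choose $n$ with $(1-\kappa/2)^n\le\eta/(4|B_R|)$. Then, with probability at least $1-\eta/2-o(1)$, every $z\in B_R$ has an index $j(z)\le n$ such that
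\[
c_z:=|\mathsf M(z,0)|/\mathsf N^{z,j(z)}(z,0)\in[1/K,K].
\]

In the next three steps we fix the indices and a threshold $\tau>0$. Each assertion fails with probability at most $2\eta'+o(1)$. When $a(t)=z$, the \emph{profile} of $(a,t)$ is
\[
\big(\sgn\mathsf M(a,t),\ \one[\,|\mathsf M(a,t)|>\tau\,\mathsf N^{z,j}(a,t)\,]\big).
\]

\emph{Step 2: $(z,t)$ and $(z,0)$ have the same profile.} Apply Lemma~\ref{lem:couple}(c) with $A=A_z$, $A'=A^{z,j}$ and $T=\tau|M(A_z,X^{z,j})/M(A^{z,j},X^{z,j})|$.

\emph{Step 3: if $a(t)=z$, then $(a,t)$ and $(z,t)$ have the same profile.} We may assume $a\ne z$. First replace $X_t$ by a fresh item $X$ drawn at $p^z$. The assertion then follows from Lemma~\ref{lem:couple}(c) for users, with the two items $X,X^{z,j}$ and
\[
T=\tau|M(A^{z,j},X)/M(A^{z,j},X^{z,j})|.
\]
It remains to bound the effect of this replacement. Let $F$ be spanned by the components of $\ell_a$ and $\ell_z$. The positions $p_t$ and $p^z$ have level $z$ against both, so they have the same projection on $F$. Suppose for the moment that $A_a,A_z$ are ordinary draws. Apply Lemma~\ref{lem:sym}(b), with $X''=X^{z,j}$ and with $W$ consisting of the Gaussian vectors of $A_a,A_z,A^{z,j}$. It shows that the two conditional probabilities of failure given $(O,A_a,A_z)$ differ by $o(1)$ in $L^1$. By Lemma~\ref{lem:couple}(b), this remains true for the coupled users.

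\emph{Step 4: for $z\ne z'$, the indicator $\one[\mathsf N^{z,j}>\tau\mathsf N^{z',j'}]$ is the same at any given $(a,t)$ as at $(0,0)$.} The inequality compares $|M(A^{z,j},X_t)/M(A^{z',j'},X_t)|$ with a function of $A_a$ and the reference draws. So Lemma~\ref{lem:couple}(c) lets us replace $t$ by $0$. The inequality also compares $|M(A_a,X^{z,j})/M(A_a,X^{z',j'})|$ with a function of $X_0$ and the reference draws. So the version for users lets us replace $a$ by $0$.

\emph{Conclusion.} Use Steps 2 and 3 for $\tau=q/R$, $1\le q\le KR$, and Step 4 for $\tau=q/(R-q)$, $1\le q<R$, with all choices of the other indices. The number of events depends only on $r,D,R,n$. Choose $\eta'$ so that they all hold with probability at least $1-\eta/2-o(1)$. If Step 1 also succeeds, put $\mathsf N^z=\mathsf N^{z,j(z)}$. Steps 2 and 3 give (R1), and Step 4 gives (R2).
\end{proof}

\section{Rigid patterns come from polynomials}\label{app:poly}

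Call $y:\Z^r\to\{-1,1\}$ \emph{rigid} if it is a pointwise limit of $R_n$-rigid patterns with $R_n\to\infty$. Say that $y$ is \emph{polynomial on} $\Lambda\subset\Z^r$ if some non-zero polynomial $P$ of degree less than $D$ satisfies $yP\ge0$ on $\Lambda$.

\begin{proposition}\label{prop:poly}
Let $J\ge1$ and $\Delta=(D!)^J$. Every rigid pattern is polynomial on each coset of $\Delta\Z^r$, except for a fraction at most $(1-(D!)^{-r})^J$ of these cosets.
\end{proposition}

\begin{proof}
We show that each coset $\Lambda=z_0+q\Z^r$, $q\ge1$, contains a coset of $D!\,q\Z^r$ on which $y$ is polynomial. Applying this $J$ times to the remaining cosets proves the proposition.

Take the objects of Definition~\ref{def:rigid} along the sequence that defines $y$. Pass to a subsequence along which each $c_z$ converges, and keep the name $c_z$ for its limit. We may also assume that each ratio $\mathsf N^z(0,0)/\mathsf N^{z'}(0,0)$ converges to some $\lambda(z,z')\in[0,\infty]$. By (R1) and (R2), for every fixed $(a,t)$,
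\begin{equation}\label{eq:limits}
\frac{\mathsf M(a,t)}{\mathsf N^{a(t)}(a,t)}\to y(a(t))\,c_{a(t)},\qquad
\frac{\mathsf N^z(a,t)}{\mathsf N^{z'}(a,t)}\to\lambda(z,z').
\end{equation}
Write $z\preceq z'$ if $\lambda(z,z')<\infty$. This relation is total and transitive. Dividing a matrix element-wise by a positive rank-one matrix preserves its rank, and a limit of matrices of rank at most $D$ has rank at most $D$.

\emph{There is a largest level in $\Lambda$.} We claim that for all $z,h\in\Z^r$,
\begin{equation}\label{eq:parabola}
z\preceq z-j^2h\quad\text{for some }j\in\{1,\dots,D\}.
\end{equation}
Otherwise $\lambda(z-j^2h,z)=0$ for all these $j$. Consider the rows $a^{(j)}(t)=z-(t-j)^2h$, for $0\le j\le D$. By \eqref{eq:limits}, the square matrix $\big(\mathsf M(a^{(j)},t)/\mathsf N^z(a^{(j)},t)\big)_{j,t}$ converges to $y(z)c_z$ times the identity of order $D+1$. This contradicts the rank bound.

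Now let $z=z_0+qx$ with $x\in\Z^r$. If a coordinate of $x$ exceeds $D^2$ in absolute value, let $h$ be $\pm q$ times the corresponding unit vector, with the sign of that coordinate. Then \eqref{eq:parabola} gives $z\preceq z_0+qx'$ with $\|x'\|_1<\|x\|_1$. By induction, each point of $\Lambda$ is dominated by a point of the finite set $z_0+qB_{D^2}$. So there is $z^*\in\Lambda$ with $z\preceq z^*$ for all $z\in\Lambda$.

\emph{A functional equation.} On $\Lambda$, define the real-valued function
\[
\Theta(z)=y(z)\,c_z\,\lambda(z,z^*).
\]
Then $y\Theta\ge0$ and $\Theta(z^*)\ne0$. Take the rows $a(t)=z+th$, with $z\in\Lambda$ and $h\in q\Z^r$, and divide $\mathsf M$ by $\mathsf N^{z^*}$. By \eqref{eq:limits}, the matrix with entries $\Theta(z+th)$ has rank at most $D$. It has $D+1$ columns, so there are $\gamma_0,\dots,\gamma_D$, with $\gamma_{t_*}\ne0$ for some $t_*$, such that
\[
\sum_{t=0}^D\gamma_t\,\Theta(z+th)=0\qquad(z\in\Lambda,\ h\in q\Z^r).
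\]

Write $\nabla_v\Theta(z)=\Theta(z+v)-\Theta(z)$. For $t_1\ne t_*$ and $v\in q\Z^r$, replace $(z,h)$ by $(z+t_1v,h-v)$ and subtract the original equation. This applies $\nabla_{(t_1-t)v}$ to term $t$, and so removes term $t_1$. Doing this for every $t_1\ne t_*$ gives
\[
\Big(\prod_{t\ne t_*}\nabla_{(t-t_*)v_t}\Big)\Theta=0\quad\text{on }\Lambda,\qquad\text{for all }v_t\in q\Z^r.
\]
Each $t-t_*$ divides $D!$. Hence all differences of $\Theta$ of order $D$ with steps in $D!\,q\Z^r$ vanish. By Newton's interpolation formula, $\Theta$ agrees on $z^*+D!\,q\Z^r$ with a polynomial of degree less than $D$. This polynomial is non-zero at $z^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
We may assume that $G>c$ just above the graph of $\beta$; otherwise exchange $Z^+$ and $Z^-$ at the end. Choose $J$ with $(1-(D!)^{-r})^J\le\varepsilon/8$. Put $\Delta=(D!)^J$ and $v=(0,\dots,0,2\Delta)$, and define
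\[
Z^+=\big\{(x,\lceil L\beta(x/L)\rceil+j):x\in LQ\cap\Z^{r-1},\ 1\le j\le\Delta\big\},\qquad Z^-=Z^+-v .
\]
For large $L$, Definition~\ref{def:trans}(i) gives $G(z/L)>c$ on $Z^+$ and $G(z/L)<c$ on $Z^-$. Let $\operatorname{dis}(y)$ be the fraction of $z\in Z^+$ with $y(z)\ne y(z-v)$.

We claim that, for $L$ large enough, $\operatorname{dis}(y)\le\varepsilon/4$ for every rigid $y$. As $L\to\infty$, the set $Z^+$ becomes equidistributed modulo $\Delta$. So the exceptional cosets of Proposition~\ref{prop:poly} contribute at most $\varepsilon/8$ in the limit. Consider another coset, with polynomial $P$. It contains $z-v$ whenever it contains $z$. If $y(z)\ne y(z-v)$, then $P(z)P(z-v)\le0$, so $P$ vanishes on the segment $[z-v,z]$. The number of cosets is fixed. It therefore suffices to show that the fraction of $z\in Z^+$ whose segment contains a zero of $P$ tends to $0$, uniformly over non-zero $P$ of degree less than $D$.

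Suppose that this fails along a sequence $(L_n,P_n)$. Normalize the coefficient vector of $P_n(L_n\,\cdot)$ to have length one, and pass to a subsequence that converges to a polynomial $P_\infty\ne0$. If the segment of $z=(x,z_r)$ contains a zero of $P_n$, the rescaled polynomial has a zero within distance $3\Delta/L_n$ of $(x/L_n,\beta(x/L_n))$. For each $\theta>0$ and all large $n$, every such $x/L_n$ therefore lies in the closed set
\[
\{x'\in Q:|P_\infty(x',\beta(x'))|\le\theta\}.
\]
The uniform measures on the grids converge weakly to the uniform measure on $Q$. So the upper limit of the fraction is at most the relative volume of this set. By Definition~\ref{def:trans}(ii), that volume tends to $0$ with $\theta$. This contradiction proves the claim, and we fix $L$.

There is now an $R\ge2$ with $Z^\pm\subset B_R$ such that $\operatorname{dis}(y)\le\varepsilon/4$ for every $R$-rigid $y$. Otherwise, a pointwise limit of counterexamples would be rigid and would contradict the claim, since $\operatorname{dis}$ depends on finitely many values. Proposition~\ref{prop:select}, with this $R$ and $\eta=\varepsilon/8$, gives
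\[
\Big|\avg_{Z^+}\pi_M-\avg_{Z^-}\pi_M\Big|\le2\,\EE\operatorname{dis}(y)+o(1)\le\tfrac34\varepsilon+o(1),
\]
uniformly in $M$. It remains to take $\delta$ small.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Let $D$ be as in Lemma~\ref{lem:reduce}, and let $\varepsilon_1=2^{-m}\varepsilon/3$. It suffices to construct $S$ that satisfies (a) and has $\adv_D(S)\le6\varepsilon_1$. Take $L$, $Z^\pm$ and $\delta$ from Theorem~\ref{thm:kernel} with accuracy $\varepsilon_1$.

\emph{Finite support.} Draw $A$ at $\ell_0$ and $X$ at $p^z$, with $z$ uniform in $Z^+$ or in $Z^-$. This defines two laws of $(A,X)$ with the same marginal for $A$. Condition all the Gaussian vectors to lie in a large ball. This preserves the equality of the marginals and makes the supports bounded. If the ball is large enough, it changes each $\pi_M(z)$ by at most $\varepsilon_1$.

Next round $A$ and $X$ to a fine finite grid. Before rounding, $A\cdot X/(L\delta^2)$ lies in the finite set $Z^+/L$ or $Z^-/L$. So for a fine enough grid, the quantity
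\begin{equation}\label{eq:score}
G\big(A\cdot X/(L\delta^2)\big)-c
\end{equation}
remains positive under the first law and negative under the second.

We obtain a law $\nu$ on finitely many users, and for each such user $A$ two conditional laws $\nu_A^+,\nu_A^-$ on finitely many items, with disjoint supports. A nowhere-zero matrix $M$ of rank at most $D$ on these points defines a kernel by composition with the rounding, points outside the supports being sent to a fixed point inside. Hence
\begin{equation}\label{eq:weighted}
\Big|\sum_{A,X}\nu(A)\big(\nu_A^+(X)-\nu_A^-(X)\big)\sgn M(A,X)\Big|\le3\varepsilon_1 .
\end{equation}

\emph{Removing the weights.} Let $n\to\infty$, with everything else fixed. Create $\lceil n\nu(A)\rceil$ users of each type $A$, and $n$ items of each type $X$. For a user $u$ of type $A$ and an item $i$ of type $X$, put $i$ in $\cI_u^+$ with probability $\nu_A^+(X)$ and in $\cI_u^-$ with probability $\nu_A^-(X)$. At most one of these numbers is non-zero. Make these choices independently for all pairs.

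The embeddings
\[
\mathbf U_u=(A_1,\dots,A_r)/(L\delta^2),\qquad\mathbf V_i=(X,\dots,X)
\]
lie in $\R^{rd}$. By \eqref{eq:score}, the \texttt{RecNet} with head $G$ scores $\cI_u^+$ above $c$ and $\cI_u^-$ below $c$. This gives (a).

For a fixed sign matrix $Y=\sgn M$ on $\cU\times\cI$, with $M$ nowhere zero and of rank at most $D$, put
\[
\Xi(Y)=n^{-2}\sum_{u,i}Y(u,i)\big(\one[i\in\cI_u^+]-\one[i\in\cI_u^-]\big).
\]
Apply \eqref{eq:weighted} to the submatrix formed by one random representative of each type, and average. This gives $|\EE\,\Xi(Y)|\le3\varepsilon_1+O(1/n)$. By Hoeffding's inequality, $|\Xi(Y)-\EE\,\Xi(Y)|>\varepsilon_1$ has probability $e^{-\Omega(n^2)}$.

Warren's theorem \cite{warren} states that $q$ polynomials of degree at most $2$ in $w\le q$ real variables have at most $(8eq/w)^w$ patterns of non-zero signs. There are thus $e^{O(n\log n)}$ possible matrices $Y$. With probability tending to one, $|\Xi(Y)|\le5\varepsilon_1$ for all of them.

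By Hoeffding's inequality again, with probability tending to one, all the sets $\cI_u^\pm$ have size $n+O(n^{2/3})$. Also $|\cU|=n+O(1)$. On these events $\adv(Y)=\Xi(Y)+O(n^{-1/3})$, uniformly in $Y$. For large $n$, some outcome therefore has $\adv_D(S)\le6\varepsilon_1$. Lemma~\ref{lem:reduce} then gives
\[
\Loss(f,S)\ge\tfrac12-2^{m-1}\cdot6\varepsilon_1=\tfrac12-\varepsilon
\]
for every $f$ of complexity at most $m$. \qed

\end{document}
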